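# Which noiseless open systems obey the Second Law?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We connect a smooth noiseless control system, possibly nonlinear and not assumed lossless, to a cyclic volume-preserving engine with one heat bath of finite conductance. The system is assumed minimal: it is controllable, and its linearisation is controllable and observable along some trajectory. We find the supremum of the power over all such engines in bounded operation. It depends only on the rates at which the system delivers energy and contracts phase-space volume along its cycles. It is approached by a linear circuit whose only storage elements are a variable capacitor and a variable inductor. If the free motions of the system are also bounded, Kelvin's statement holds at no temperature, at exactly one, or at all of them. The last case occurs exactly when the system is lossless and preserves a smooth volume. For such systems, the Second Law at two temperatures therefore implies both conservation of energy and Liouville's theorem. We also show that a parameter-dependent symplectic structure does not guarantee the Second Law.

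## 1. Introduction

Statistical physics derives the Second Law from two properties of microscopic motion: the conservation of energy and the conservation of phase-space volume. The ideal elements of circuit theory and mechanics, such as modulated transformers, gyrators and rolling constraints, are postulated directly, and usually without noise. Before placing such an element next to a heat bath, one would like to know whether it creates a perpetual motion.

Delvenne and Sandberg [1] proposed time-varying port-Hamiltonian systems as a class of models that is both flexible and thermodynamically sound. Within it they built a linear heat engine, which draws work from a single bath for as long as its capacitance grows exponentially. They then used a second, colder bath to reset the capacitance. We ask which *noiseless* systems can perform this reset in place of the cold bath, and how much power results. The answer also identifies the noiseless systems that can safely be connected to capacitors, inductors, transformers and thermal resistors.

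Our first result is a formula for the power. Suppose that the system is minimal (Definition 2) and that the bath has temperature $T$ and conductance $1/\tau$. Then the supremum of the power of cyclic engines in bounded operation (Section 3) is

$$
\sup\Big(p+\frac{T\lambda}{1+\tau\lambda}\Big).
$$

Here $p$ is the mean power delivered by the system along one of its cycles, $\lambda$ is its mean rate of volume contraction, and the supremum is over the cycles with $1+\tau\lambda>0$. The engine acts only through the inputs and outputs of the system.

Our second result reverses the usual derivation of the Second Law. A minimal system with bounded free motions that obeys Kelvin's statement at two temperatures must be lossless and must preserve a smooth volume. That volume cannot depend on the external parameters. The class of [1] does not enforce this last condition, and we exhibit a member of it that converts heat from one bath into work indefinitely.

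That Liouville's theorem excludes Maxwell's demon is classical, see [2, 3]. The closest works in the other direction are [4], which builds mechanical demons from forces that do not preserve volume, and [5], which finds a violation of the Second Law by an ideal Chaplygin sleigh. Volume contraction is interpreted as entropy production in [6, 7]. Kelvin's statement is expressed as cyclo-passivity of macroscopic models in [8, 9], and it is used to characterise equilibrium states of a given dynamics in [10]. Work extraction from linear systems is studied in [1, 11, 12], and general upper bounds on the power of Markovian engines are given in [13]. To our knowledge, neither the exact power nor the classification has been obtained before for general nonlinear open systems.

Sections 2 and 3 define the systems and the engines. The maximum power is the subject of Section 4, the classification that of Section 5, and Section 6 applies both to examples. The longer proofs are collected in the Appendix.

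## 2. Noiseless open systems

Let $M$ be a connected oriented manifold of dimension $d\geq1$, with a volume form $dx$, and let $V\subset\mathbb R^l$ be open and connected. The case $l=0$ is allowed. Boltzmann's constant is set to one.

**Definition 1.** A *device* is a system

$$
\dot x=f(x,v)+g(x,v)u,\qquad y=y(x,v)\in\mathbb R^m,\qquad z=z(x,v)\in\mathbb R^l, \tag{1}
$$

with smooth data on $M\times V$. Along a *trajectory*, $v$ is continuous, and $u$ and $\dot v$ are piecewise continuous. The power received by the device and its rate of volume expansion are

$$
s=y^Tu+z^T\dot v,\qquad \delta=\operatorname{div}f+\sum_i u_i\operatorname{div}g_i ,
$$

where $g_i$ are the columns of $g$ and divergences are taken in $x$.

As in [1], $u$ is the linear input and $v$ the nonlinear input. No Hamiltonian is assumed.

A *cycle* is a trajectory along which $(x,v)$ returns to its initial value after a time $t_f>0$. Its mean delivered power and its mean contraction rate are

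$$
p=-\frac1{t_f}\int_0^{t_f}s\,dt,\qquad \lambda=-\frac1{t_f}\int_0^{t_f}\delta\,dt .
$$

If we perturb $x(0)$ and $u$ along a trajectory, leaving $v(\cdot)$ unchanged, we obtain the *linearisation*

$$
\dot\xi=A(t)\xi+g(t)\nu,\qquad \eta=h(t)\xi . \tag{2}
$$

Its transition matrix around a cycle has determinant $e^{-\lambda t_f}$. Hence $\lambda$ does not depend on the choice of $dx$.

**Definition 2.** A device is *minimal* if

- (i) every point of $M\times V$ can be steered to every other;
- (ii) the linearisation is controllable along some trajectory, and observable along some trajectory.

Condition (ii) holds, for instance, if the linearisation at one equilibrium is a minimal linear system. Both properties in (ii) persist when a trajectory is extended. Every point of a minimal device therefore lies on a cycle with controllable and observable linearisation.

## 3. Cyclic engines

**Definition 3.** An *engine* has a state $\zeta\in\mathbb R^k$, with $k$ arbitrary, and a Hamiltonian $K(\zeta,t)$. It is connected to the device and to a bath of temperature $T>0$ by

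$$
\begin{aligned}
\dot\zeta&=a(\zeta,t)+B(\zeta,t)y-\gamma(t)\gamma(t)^T\nabla K+\sqrt{2T}\,\gamma(t)n(t),\\
u&=u_0(t)-B^T\nabla K,\qquad v=v(t),
\end{aligned} \tag{3}
$$

where $n$ is a scalar white noise of unit intensity. The field $a$ and the columns of $B$ are divergence-free. All data are periodic in $t$ with a common period. They are smooth in $\zeta$ and, together with their $\zeta$-derivatives, piecewise continuous in $t$. Writing

$$
\psi=\gamma^T\nabla K,\qquad \kappa=\gamma^T\nabla^2K\,\gamma ,
$$

we require $\kappa\le1/\tau$, where $\tau>0$ is given.

The choice $a=J(t)\nabla K+a_0(t)$, with $J$ skew-symmetric, describes port-Hamiltonian networks with nonlinear time-varying storage elements and deterministic sources. The terms in $\gamma$ describe a resistor and its Johnson–Nyquist noise. For a resistance $R$ across a capacitance $C$, the bound on $\kappa$ reads $RC\ge\tau$. This is how [1] removes the ultraviolet catastrophe.

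The heat rate, the work delivered up to time $t$, and the power are

$$
q=\mathbf E(T\kappa-\psi^2),\qquad
W(t)=\int_0^t(q-\mathbf Es)\,dt'-\big[\mathbf EK\big]_0^t,\qquad
\bar w=\limsup_{t\to\infty}\frac{W(t)}t .
$$

The second formula is the energy balance of the engine, so $W$ is net of all work spent on sources and on varying parameters.

An engine together with an initial distribution is *in bounded operation* if the following hold.

- The initial state $(x,\zeta)$ has a bounded density and is independent of the noise, and the solution exists for all times.
- The second moments of $s,\delta,K,\psi,\kappa$ are bounded in time.
- $\mathbf E\Psi(x,\zeta)$ is bounded in time for some continuous $\Psi\ge0$ that has compact sublevel sets and satisfies $\int e^{-\Psi}dx\,d\zeta<\infty$.

On Euclidean space one may take $\Psi=|x|^2+|\zeta|^2$. The first condition excludes an infinitely precise preparation, and the third prevents the state from storing unlimited entropy.

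We write $P^\star(T,\tau)$ for the supremum of $\bar w$ over all engines in bounded operation, with $\sup\emptyset=-\infty$. The device *obeys the Second Law at temperature $T$* if $P^\star(T,\tau)\le0$ for every $\tau>0$.

## 4. Maximum power

### 4.1. The power formula

Consider a variable capacitor with charge $\zeta_1$ and a variable inductor with flux $\zeta_2$, so that $K=\zeta_1^2/2C(t)+\zeta_2^2/2L(t)$. Variable transformers link the capacitor to the resistor (ratio proportional to $\gamma_1$), the inductor to the device (ratios $b\in\mathbb R^m$), and the two to each other (ratio $N$):

$$
\begin{aligned}
\dot\zeta_1&=N\zeta_2/L-\gamma_1^2\zeta_1/C+\sqrt{2T}\gamma_1n,\\
\dot\zeta_2&=-N\zeta_1/C+b^T(y-y_0(t)),\qquad u=u_0(t)-b\,\zeta_2/L .
\end{aligned} \tag{4}
$$

Here $u_0$ and $y_0$ are deterministic sources. With periodic data and $\gamma_1^2\le C/\tau$, this is an engine.

**Theorem 1.** *For a minimal device,*

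$$
P^\star(T,\tau)=\sup\Big\{p+\frac{T\lambda}{1+\tau\lambda}\ :\ \text{cycles with }1+\tau\lambda>0\Big\}. \tag{5}
$$

*The value is unchanged if only engines of the form (4) are allowed.*

The upper bound is proved in Appendix A.3. We now construct engines that approach it.

### 4.2. Resetting the linear heat engine without a cold bath

Let $(u_0,y_0,v)$ be the signals of a cycle of the device, and set $N=0$. The cycle, together with $\zeta_2=0$, is then a solution of the coupled equations. The linearisation around it is

$$
\dot\xi=A\xi-g\,b\,\zeta_2/L,\qquad \dot\zeta_2=b^Th\,\xi . \tag{6}
$$

The inductor cannot change the determinant of the transition matrix of (6). The next proposition, proved in Appendix A.2, shows that this is its only limitation. It is a lossless variant of the idea of assigning a transition matrix by time-varying feedback [14, 15].

**Proposition 1.** *Let $\Gamma_0$ be a cycle whose linearisation is controllable and observable, with transition matrix $\Phi_0$. There is an integer $r$, depending only on $d$, with the following property. As $b$ and $L>0$ range over piecewise continuous functions, the transition matrices of (6) over $r$ turns of $\Gamma_0$ are dense among the matrices of determinant $(\det\Phi_0)^r$.*

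Take any cycle $\Gamma$ with $1+\tau\lambda>0$. Let $\Phi$ be its transition matrix, and fix $\sigma\in(-1/\tau,\lambda)$. Choose $\Gamma_0$ as in Proposition 1, with the same initial point $(x_0,v_0)$ as $\Gamma$.

Let $\Gamma_j$ consist of $r$ turns of $\Gamma_0$ followed by $j\ge1$ turns of $\Gamma$. Its duration $t_j$ tends to infinity with $j$, and its rates $(p_j,\lambda_j)$ tend to $(p,\lambda)$. Put $\mu=e^{\sigma(t_j-1)}$. We take $j$ so large that the $j$ turns last longer than one time unit and

$$
\varrho^{\,d+1}:=\mu e^{-\lambda_jt_j}<1,\qquad \varrho>0 .
$$

The signals $u_0,y_0,v$ are those of $\Gamma_j$. Each period has two legs.

*Isothermal leg, $0\le t\le t_j-1$.* We set $N=0$, $C=e^{2\sigma t}$ and $\gamma_1=\sqrt{C/\tau}$. During the $r$ turns of $\Gamma_0$, we choose $b$ and $L$ to give (6) a transition matrix $\Sigma$, specified below. Afterwards $b=0$. The normalised charge $\tilde\zeta=\zeta_1/\sqrt C$ satisfies

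$$
\dot{\tilde\zeta}=-(\sigma+1/\tau)\tilde\zeta+\sqrt{2T/\tau}\;n .
$$

This is the linear heat engine of [1], with emulated time constant $1/\sigma$. If $\tilde\zeta$ starts as a centred Gaussian of variance $T'=T/(1+\tau\sigma)$, it keeps that law, and

$$
q=\frac{T-T'}\tau=\frac{T\sigma}{1+\tau\sigma}.
$$

*Adiabatic leg, $t_j-1\le t\le t_j$.* We set $\gamma_1=0$ and $b=0$. For half a time unit we take $(C,L,N)=(\mu,1/\mu,\pi)$, which maps $(\zeta_1,\zeta_2)$ to $(\mu\zeta_2,-\zeta_1/\mu)$. For the other half we take $(C,L,N)=(1,1,-\pi)$. The combined effect is

$$
(\zeta_1,\zeta_2)\mapsto(\zeta_1/\mu,\ \mu\zeta_2).
$$

The capacitor is now reset, since $C=1$ and $\zeta_1$ again has variance $T'$. In exchange, the flux has been multiplied by $\mu$.

No noise reaches the device. Over one period, $(x,\zeta_2)$ undergoes a smooth deterministic map that fixes $(x_0,0)$ and has differential $\operatorname{diag}(\Phi^j,\mu)\Sigma$ there. The matrix $\varrho\operatorname{diag}(\Phi^j,\mu)^{-1}$ has determinant $(\det\Phi_0)^r$. By Proposition 1, we can choose $\Sigma$ so close to it that the differential has spectral radius less than one. The fixed point is then exponentially stable.

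Start $(x,\zeta_2)$ uniformly in a small neighbourhood of this point, independently of $\zeta_1$. Then $x$ and $u$ stay in compact sets and all moments of $\zeta$ are bounded, so the engine is in bounded operation. The device converges to $\Gamma_j$, and hence

$$
\bar w=p_j+\frac{t_j-1}{t_j}\,\frac{T\sigma}{1+\tau\sigma}.
$$

Letting $j\to\infty$ and then $\sigma\uparrow\lambda$ proves the lower bound in (5).

## 5. From the Second Law to the First

A device has *bounded free motions* if, for $u=0$ and constant $v$, each solution remains in a compact subset of $M$ for all $t\ge0$. The following result is proved in Appendix A.4.

**Theorem 2.** *Let the device be minimal, with bounded free motions. Then $P^\star\ge0$, and for each $T>0$ the following are equivalent.*

- *(a) $P^\star(T,\tau)=0$ for some $\tau>0$.*
- *(b) The device obeys the Second Law at temperature $T$.*
- *(c) There is a smooth function $F(x,v)$ such that*

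$$
f\cdot\nabla F=T\operatorname{div}f,\qquad
y_i=g_i\cdot\nabla F-T\operatorname{div}g_i,\qquad
z=\frac{\partial F}{\partial v}. \tag{7}
$$

Thus the free motion preserves the measure $e^{-F/T}dx$, and this measure determines the outputs. Expressions of the form $g_i\cdot\nabla F-T\operatorname{div}g_i$ are used to design deterministic thermostats [16]. Here Kelvin's statement forces them.

We call a device *lossless* if some smooth $H(x,v)$ satisfies

$$
f\cdot\nabla H=0,\qquad y=g^T\nabla H,\qquad z=\partial H/\partial v,
$$

so that $\dot H=s$. We call it *volume-preserving* if $f$ and all the $g_i$ preserve one smooth volume $e^{S(x)}dx$, the same for all $v$.

**Theorem 3.** *For a minimal device with bounded free motions, exactly one of the following holds.*

1. *The device is lossless and volume-preserving, and it obeys the Second Law at every temperature.*
2. *It obeys the Second Law at exactly one temperature $T_0$. It is then not lossless, and for $T\ne T_0$,*
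$$0<P^\star(T,\tau)\le(\sqrt T-\sqrt{T_0})^2/\tau .$$
3. *$P^\star(T,\tau)>0$ for all $T$ and $\tau$.*

*If the device is lossless and $\Lambda\in[0,\infty]$ is the supremum of $\lambda$ over its cycles, then*

$$
P^\star(T,\tau)=\frac{T\Lambda}{1+\tau\Lambda}, \tag{8}
$$

*read as $T/\tau$ when $\Lambda=\infty$. Moreover, $\Lambda=0$ if and only if this lossless device is volume-preserving.*

*Proof.* If the device is lossless and volume-preserving, then $F=H-TS$ solves (7) for every $T$. Conversely, let $F_1,F_2$ solve (7) at temperatures $T_1\ne T_2$, and put

$$
S=\frac{F_1-F_2}{T_2-T_1},\qquad H=F_1+T_1S .
$$

Subtracting the two copies of (7) gives

$$
f\cdot\nabla S=-\operatorname{div}f,\qquad g_i\cdot\nabla S=-\operatorname{div}g_i,\qquad \partial S/\partial v=0 .
$$

Hence $e^Sdx$ is invariant and independent of $v$. Substituting back into (7) shows that the device is lossless with energy $H$. Together with Theorem 2, this gives the three cases.

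A lossless device has $p=0$ on every cycle, so (5) and $P^\star\ge0$ give (8). Whether (8) vanishes does not depend on $T$. Such a device is therefore in case 1 if $\Lambda=0$, and in case 3 otherwise.

In case 2, equation (7) gives $\dot F=s+T_0\delta$, so $p=-T_0\lambda$ on every cycle. The maximum of $T\lambda/(1+\tau\lambda)-T_0\lambda$ over $\lambda>-1/\tau$ is $(\sqrt T-\sqrt{T_0})^2/\tau$. ∎

Neither hypothesis can simply be dropped. Appending a disconnected mode $\dot x'=-x'$ destroys volume preservation and changes nothing at the ports. The minimal device $\dot x=x+u$, $y=-x$ has unbounded free motions. Its cycles have $\lambda=-1$ and $p\le0$, so it obeys the Second Law at every temperature, although it is neither lossless nor volume-preserving.

## 6. Applications

### 6.1. Lossless port-Hamiltonian systems

In [1, Definition 1], $f=J(x,v)\nabla H$, where $J^{-1}$ is a symplectic form for each $v$, and the $g_i$ are locally Hamiltonian vector fields. We take $M$ open in $\mathbb R^d$.

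**Corollary 1.** *Let such a system be minimal, with bounded free motions. Suppose that, for each fixed $v$, the only smooth functions of $x$ conserved by $f$ and all the $g_i$ are constants. Then it obeys the Second Law, at one temperature or equivalently at all, if and only if $\det J(x,v)$ is the product of a function of $x$ and a function of $v$.*

*Proof.* For each $v$, the fields $f$ and $g_i$ preserve the Liouville density $(\det J)^{-1/2}$. If this density factorises, its $x$-factor is an invariant density independent of $v$. Conversely, if $e^{S(x)}$ is invariant, then $e^S(\det J)^{1/2}$ is conserved by $f$ and the $g_i$, so it depends only on $v$. Now apply Theorem 3. ∎

The condition is a real restriction. On $M=V=\mathbb R^2$, take

$$
J=e^{-v_2x_1}\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
H=\tfrac12(x_1-v_1)^2+\tfrac12x_2^2,\qquad
g=\begin{pmatrix}0\\1\end{pmatrix}. \tag{9}
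$$

Every two-form in the plane is closed, and $g=J\nabla G$ for $G=-\int_0^{x_1}e^{v_2x'}dx'$. So (9) belongs to the class of [1]. Its free motions lie on circles. At $v=0$ it is a minimal linear oscillator, and $v$ can be moved quickly to or from $0$, so the device is minimal.

One computes $\delta=-v_2\dot x_1$, whence $\lambda t_f=\oint v_2\,dx_1$. Every smooth periodic curve $(x_1(t),v(t))$ is realised by a suitable $u$, with $x_2=e^{v_2x_1}\dot x_1$. Therefore $\Lambda=\infty$ and

$$
P^\star=T/\tau .
$$

This is the limiting power of the non-cyclic demon of [1], now obtained cyclically from a single bath.

Kelvin's statement, asserted in [1, Section 6] for the whole class, thus needs a further hypothesis. The argument there measures entropy against the symplectic volume, which can change with $v$. The linear systems of [1] are unaffected, since their $J$ does not depend on $x$.

### 6.2. Interconnection

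Lossless volume-preserving devices remain so when two of them are connected in feedback, by $u_1=-y_2+u_1'$ and $u_2=y_1+u_2'$. The energies add. The product volume is invariant because the signal fed to each device depends only on the state of the other.

Joining two ports of the *same* device is different. Take a minimal, lossless, volume-preserving device, and place an ideal gyrator of adjustable ratio $v'$ across ports 1 and 2. This adds $v'(g_1y_2-g_2y_1)$ to $f$, and the device stays lossless and minimal. Measured in the invariant volume, $\delta$ becomes $v'\,[g_1,g_2]\cdot\nabla H$, where $[\cdot,\cdot]$ is the Lie bracket.

By adjusting $u$, any old cycle can still be followed, with any smooth periodic $v'(t)$. Unless $[g_1,g_2]\cdot\nabla H$ vanishes identically, $\lambda$ is therefore unbounded above, and Theorem 1 gives $P^\star=T/\tau$.

### 6.3. Cold resistors, thermostats and constraints

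The zero-temperature RC circuit $\dot x=-x/\tau_1+u$, $y=x$ has $\lambda=1/\tau_1$ on every cycle. Also $p\le0$, with equality at rest. Hence $P^\star=T/(\tau_1+\tau)$. No engine, linear or not, improves on the direct connection analysed in [1, Section 7.2].

The Gaussian isokinetic thermostat [7] is the device $\dot x=u-(x^Tu)x/|x|^2$, $y=x$, on the sphere $|x|^2=T_0d$ in $\mathbb R^{d+1}$. It is minimal and satisfies $\delta=-s/T_0$. At rest, with $u$ parallel to $x$, it realises every value of $\lambda$. It is therefore in case 2, and it attains the bound $P^\star=(\sqrt T-\sqrt{T_0})^2/\tau$. This is the Chambadal–Novikov power [17] with an ideal second reservoir at temperature $T_0$.

In normalised body velocities, an actuated Chaplygin sleigh is

$$
\dot x_1=\alpha x_2^2+u_1,\qquad \dot x_2=-\alpha x_1x_2+u_2,\qquad y=x,\qquad \alpha>0 .
$$

On the disc $|x|<R$ it is lossless and minimal, with $\delta=-\alpha x_1$. Rest points on the $x_1$-axis give $\Lambda=\alpha R$. By (8), this ideal constraint yields the same power as a zero-temperature RC circuit with time constant $1/(\alpha R)$.

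## 7. Conclusion

For minimal noiseless systems, volume contraction can be converted into work at the exact rate (5). When the free motions are bounded, the systems compatible with baths of all temperatures are precisely the lossless ones that preserve a parameter-independent volume.

The engines that approach (5) may need long periods, wide parameter ranges and a small set of initial conditions, and we give no estimates of these costs. Devices with internal noise are not covered.

## Appendix A. Proofs

Throughout, the device is minimal. We write $\chi=(x,v)$ and $\omega=(u,\dot v)$, so that (1) takes the form $\dot\chi=X_0(\chi)+\sum_{i\ge1}\omega_iX_i(\chi)$.

### A.1. Closing trajectories into cycles

Call a trajectory *nonsingular* if its linearisation (2) is controllable. Such trajectories play a similar role in the theory of invariance entropy [18]. By minimality, any two points are joined by one.

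Along a nonsingular trajectory, any first-order displacement of the end point can be produced: vary $\dot v$ to displace $v$, then vary $u$ to correct $x$. We can therefore choose $d+l$ input variations $\omega^j$ with the following property. The end point $\mathcal E(\chi,\alpha)$ reached from $\chi$ under the input $\omega+\sum_j\alpha_j\omega^j$ is smooth in $(\chi,\alpha)$, and

$$
\partial\mathcal E/\partial\alpha\ \text{ is invertible for small $\alpha$ and $\chi$ near the initial point.} \tag{10}
$$

The perturbed trajectories remain nonsingular, and the integrals $\int s$ and $\int\delta$ along them are smooth in $(\chi,\alpha)$.

**Lemma 1.** *For each compact $D\subset M\times V$ there is a constant $c_D$ such that any point of $D$ can be steered to any other with the duration, $|\int s|$ and $|\int\delta|$ all at most $c_D$.*

*Proof.* By (10) and the implicit function theorem, such a bound holds on a neighbourhood of each pair of points. Finitely many of these neighbourhoods cover $D\times D$. ∎

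Let $\mathcal C\subset\mathbb R^2$ be the closure of the set of pairs $(p,\lambda)$ of cycles. It is convex, because two cycles can be repeated many times, in any proportion, and joined by two fixed trajectories. By continuity, the supremum in (5) may be taken over the points of $\mathcal C$ with $1+\tau\lambda>0$.

For a trajectory on $[0,t]$, put $Y_t=-t^{-1}\int_0^t(s,\delta)\,dt'$. If both end points lie in $D$, closing the trajectory by Lemma 1 gives

$$
\operatorname{dist}(Y_t,\mathcal C)\le c_D(2+|Y_t|)/t . \tag{11}
$$

### A.2. Proof of Proposition 1

Consider one turn of $\Gamma_0$, with $L$ constant. Let $\Phi_0(t)$ be the transition matrix of (2) from time $0$ to time $t$.

If $b$ is fixed and $L\to\infty$, the transition matrix of (6) tends to

$$
\begin{pmatrix}\Phi_0&0\\ \ell&1\end{pmatrix},\qquad \ell=\int b(t)^Th(t)\Phi_0(t)\,dt .
$$

By observability, $\ell$ can be any row. If instead $b=-L\nu$ and $L\to0$, the transition matrix tends to

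$$
\begin{pmatrix}\Phi_0&\xi_\nu\\0&1\end{pmatrix},
$$

where $\xi_\nu$ is the state that (2) reaches from $0$ under the input $\nu$. By controllability, $\xi_\nu$ can be any column.

Call a matrix a *shear* if it has the form $\left(\begin{smallmatrix}I&0\\ *&1\end{smallmatrix}\right)$ or $\left(\begin{smallmatrix}I&*\\0&1\end{smallmatrix}\right)$, and put $Q=\operatorname{diag}(\Phi_0,1)$. We have shown that one turn approximates $QU$ for any shear $U$. Conjugation by $Q$ maps the set of shears onto itself. Hence $r$ turns approximate $Q^rU_r\cdots U_1$ for arbitrary shears $U_1,\dots,U_r$.

An elementary matrix $I+c\,e_ie_j^T$, with $i\ne j$, is a shear if $i$ or $j$ equals $d+1$. Otherwise it is the commutator of the shears $I+c\,e_ie_{d+1}^T$ and $I+e_{d+1}e_j^T$. By Gaussian elimination, every matrix of determinant one is a product of elementary matrices, whose number is bounded in terms of $d$. It is therefore a product of $r=r(d)$ shears, some of which may be the identity. ∎

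### A.3. The upper bound in Theorem 1

Fix an engine in bounded operation. Write the equation for $X=(x,\zeta)$ as $\dot X=\beta(X,t)+\sqrt{2T}\gamma n$, with $\gamma$ extended by zero in the $x$-directions. The input $u$ does not depend on $x$, and the output $y$ does not depend on $\zeta$. Hence $\operatorname{div}\beta=\delta-\kappa$.

For $\theta>0$, consider the auxiliary equation with the same initial law and with drift $\beta_\theta=\beta+2\theta\psi\gamma$. Its divergence is $\delta+(2\theta-1)\kappa$. Define the path functional

$$
G_t=\exp\Big(\int_0^t\operatorname{div}\beta_\theta\,dt'-\Psi(X(t))\Big).
$$

The noise is additive. For a fixed noise path, the auxiliary equation is thus an ordinary differential equation for $x$ and $\zeta-\sqrt{2T}\int\gamma n\,dt$. Where its flow is defined, it is injective with Jacobian $\exp\int\operatorname{div}\beta_\theta$. Let $\rho_0$ be the initial density. Changing variables, we obtain for the auxiliary process

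$$
\tilde{\mathbf E}\,[G_t;\ \text{no explosion up to }t]\le c_0:=\|\rho_0\|_\infty\int e^{-\Psi}.
$$

The Girsanov density of the auxiliary process with respect to the true one is

$$
Z_t=\exp\Big(\theta\sqrt{2/T}\int_0^t\psi\,n\,dt'-\frac{\theta^2}T\int_0^t\psi^2dt'\Big),
$$

where the first integral is an Itô integral. Apply Girsanov's theorem up to the exit time from a relatively compact open set, and let that set increase to the whole space. The true process does not explode, so monotone convergence gives $\mathbf E[Z_tG_t]\le c_0$.

Now apply Jensen's inequality. The Itô integral has mean zero and $\mathbf E\Psi$ is bounded, so

$$
\int_0^t\mathbf E\Big[\delta+(2\theta-1)\kappa-\frac{\theta^2}T\psi^2\Big]dt'\le c_1,
$$

with $c_1$ independent of $t$. Substituting $\mathbf E\psi^2=T\mathbf E\kappa-q$ and using $\kappa\le1/\tau$, we find

$$
\int_0^tq\,dt'\le\frac T{\theta^2}\Big(c_1-\int_0^t\mathbf E\delta\,dt'+\frac{(\theta-1)^2}\tau\,t\Big). \tag{12}
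$$

Almost every sample path is a trajectory of the device. The laws of $\chi(t)$ are tight, because $\mathbf E\Psi$ is bounded and $v$ is periodic. Moreover, $\mathbf E|Y_t|^2$ is bounded. By (11), $\operatorname{dist}(Y_t,\mathcal C)$ tends to zero in probability, and hence in mean. Since $\mathcal C$ is convex, it follows that $\operatorname{dist}(\mathbf EY_t,\mathcal C)\to0$.

Choose a sequence of times along which $W(t)/t\to\bar w$ and $\mathbf EY_t$ converges. The limit $(p,\lambda)$ of $\mathbf EY_t$ lies in $\mathcal C$. Since $\mathbf EK$ is bounded, (12) gives

$$
\bar w\le p+\frac T{\theta^2}\Big(\lambda+\frac{(\theta-1)^2}\tau\Big)\qquad\text{for all }\theta>0 .
$$

If $1+\tau\lambda\le0$, the right side tends to $-\infty$ as $\theta\to0$. This is impossible, because $\bar w$ is finite in bounded operation. We may therefore take $\theta=1+\tau\lambda$, which gives $\bar w\le p+T\lambda/(1+\tau\lambda)$. ∎

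### A.4. Proof of Theorem 2

The construction of $F$ adapts Willems's required supply [19]. Passing from periodic orbits to a smooth invariant density is analogous to the Livšic–Sinai theorem [20], with controllability in place of hyperbolicity.

*Step 1: reduction to cycles.* Fix $v$, and let $\phi_t$ be the free flow. Take an exhaustion of $M$ by compact sets $M_k$, and let $D_k$ be the set of points whose forward orbit stays in $M_k$. The sets $D_k$ are compact and forward invariant. They cover $M$, because the free motions are bounded.

Some $D_k$ has positive volume. Since $\phi_tD_k\subset D_k$, for each $t$ some free trajectory in $D_k$ has $\int_0^t\delta\le0$. By (11), $\mathcal C$ contains a point $(0,\lambda_0)$ with $\lambda_0\ge0$. Theorem 1 then gives $P^\star\ge0$, and so (b) implies (a).

If (c) holds, then $\dot F=s+T\delta$, so $p=-T\lambda$ on every cycle. The expression in (5) equals $-T\tau\lambda^2/(1+\tau\lambda)\le0$, which gives (b).

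It remains to derive (c) from (a). Under (a), necessarily $\lambda_0=0$. By convexity, $\epsilon(p,\lambda)\in\mathcal C$ for every cycle and every $\epsilon\in(0,1)$. Inserting these points in (5) and letting $\epsilon\to0$ gives $p+T\lambda\le0$. In other words,

$$
s_T:=s+T\delta=r_0(\chi)+\sum_{i\ge1}\omega_ir_i(\chi)
$$

has a nonnegative integral around every cycle. Here $r_0=T\operatorname{div}f$, and the other $r_i$ are the functions $y_i+T\operatorname{div}g_i$ and the components of $z$. Equations (7) say precisely that $X_iF=r_i$ for all $i\ge0$.

*Step 2: a storage function.* Fix $\chi_0$. Let $F(\chi)$ be the infimum of $\int s_T$ over the nonsingular trajectories from $\chi_0$ to $\chi$. Closing these trajectories by Lemma 1 shows that $F$ is locally bounded below. By (10), $F$ is upper semicontinuous. It is therefore measurable and locally bounded. An extension of a nonsingular trajectory is nonsingular, so every trajectory satisfies

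$$
F(\chi(t))-F(\chi(0))\le\int_0^ts_T\,dt' . \tag{13}
$$

*Step 3: the equations hold in the sense of distributions.* Let $\rho_0$ now be any smooth nonnegative density of compact support on $M\times V$. Let $\rho_t$ be its image under the flow of a fixed input $\omega$, for as long as that flow exists on the support. The continuity equation gives

$$
\frac d{dt}\int F\rho_t=\Big\langle X_0F+\sum_{i\ge1}\omega_i(t)X_iF,\ \rho_t\Big\rangle , \tag{14}
$$

where the derivatives of $F$ are distributions. For constant $\omega$, (13) and (14) at $t=0$ give

$$
\Big\langle X_0F-r_0+\sum_{i\ge1}\omega_i(X_iF-r_i),\ \rho_0\Big\rangle\le0 .
$$

Since $\omega$ is arbitrary, $X_iF=r_i$ for $i\ge1$.

For $i=0$, fix $v$ and $t>0$, and put

$$
\Delta(x)=F(x,v)-F(\phi_tx,v)+\int_0^tr_0(\phi_{t'}x,v)\,dt' .
$$

By (13), $\Delta\ge0$. A change of variables gives

$$
\int_{D_k}e^{\Delta/T}e^{-F/T}dx=\int_{\phi_tD_k}e^{-F/T}dx\le\int_{D_k}e^{-F/T}dx<\infty .
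$$

Hence $\Delta=0$ almost everywhere on each $D_k$, and so on $M$. By Fubini's theorem, for $\omega=0$ and each $t$, equality holds in (13) for almost every initial point in $M\times V$. Then (14) gives $X_0F=r_0$.

*Step 4: smoothness.* By Step 3, the right side of (14) equals $\int s_T\rho_t$. Integrating in time shows that, for every fixed input, equality holds in (13) for almost every initial point at which the flow is defined.

Take any $\chi_1$, a nonsingular trajectory starting there, and the map $\mathcal E$ of (10). Let $I(\chi,\alpha)$ be the integral of $s_T$ along the perturbed trajectory. Let $\varphi$ be a smooth function of integral one, supported near $\alpha=0$. By Fubini's theorem, for almost every $\chi$ near $\chi_1$,

$$
F(\chi)=\int\varphi(\alpha)\big[F(\mathcal E(\chi,\alpha))-I(\chi,\alpha)\big]\,d\alpha .
$$

By (10), we may use $\chi'=\mathcal E(\chi,\alpha)$ as the variable of integration in the first term. That term becomes the integral of the locally bounded function $F(\chi')$ against a kernel that is smooth in $(\chi,\chi')$ and compactly supported in $\chi'$. The right side is therefore smooth in $\chi$.

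Thus $F$ agrees almost everywhere with a smooth function. By Step 3, that function satisfies (7). ∎
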